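# How Good is a Kernel as a Similarity Measure at All Error Rates at Once?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro showed that a kernel with margin $\gamma$, used as a similarity function, has margin of order $\epsilon_1\gamma^2$ if an additional error $\epsilon_1$ is tolerated. He also showed that this order is tight for each prescribed $\epsilon_1$. We prove a stronger guarantee that constrains all error rates together. In the separable case it says that the *harmonic mean* of the similarity margin over all error rates is at least $\gamma^2$, a quantity for which the earlier bound gives nothing positive. We obtain the same law for the hinge loss, and show that as $\gamma\to0$ these laws describe exactly which trade-offs between error and margin can occur. For fixed $\gamma$, a discrete version determines the worst trade-offs for margin violations up to a factor of three in $\gamma^2$. We also find the optimal constants in Srebro's two theorems, closing a gap of sixteen.

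## 1 Introduction

A kernel can be read in two ways. It is an inner product in a feature space, and it is also a score of how alike two objects are. Large-margin theory uses the first reading. Balcan and Blum [1] built a theory on the second, in which an object is classified by a weighted average of its similarities to random labeled objects. Each theory has its own margin, and to compare their guarantees one needs to know how large a similarity margin follows from a given kernel margin.

Suppose a kernel has margin $\gamma$ outside a set of probability $\epsilon_0$. Balcan and Blum obtained similarity margin roughly $\epsilon_1\gamma^3$ at error rate $8\epsilon_0/\gamma+\epsilon_1$. Srebro [2] improved this to margin $\frac12(1-\epsilon_0)\epsilon_1\gamma^2$ at error rate $\epsilon_0+\epsilon_1$, and obtained margin $2\epsilon_1\gamma^2$ for the hinge loss. His examples match both bounds within a factor of sixteen; see also [3]. Later work retains this order. Balcan, Blum and Srebro [4] lowered the labeled sample complexity through a revised definition, which splits the product $\epsilon_1\gamma^2$ between the margin and the probability of a useful landmark. Kar and Jain [5] proved bounds of the same order for regression and ordinal regression.

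These results treat one error rate at a time, and the examples showing tightness change with $\epsilon_1$. A learning problem, however, has one distribution and a whole curve $\Gamma(\epsilon)$ of best similarity margins. We study which curves are possible, and show the following.

- Every kernel as above satisfies $\int_{\epsilon_0}^1 d\epsilon/\Gamma(\epsilon)\le1/\gamma^2$. For the hinge loss the bound is $1/(2\gamma^2)$. Substituting the earlier guarantees gives divergent integrals.
- Apart from the shape that such a curve must always have, these inequalities are the only constraints that remain as $\gamma\to0$.
- The recursion $\epsilon\leftarrow\epsilon+\Gamma(\epsilon)$ climbs from $\epsilon_0$ to one in fewer than $3/\gamma^2$ steps. Conversely, any nondecreasing curve that climbs in at most $1/\gamma^2$ steps lies above the curve of some kernel with margin $\gamma$.
- At a single error rate, the margins $\epsilon_1\gamma^2$ for violations and $4\epsilon_1\gamma^2$ for the hinge loss are always attainable, and both constants are optimal. For violations we find the exact worst case for all $\epsilon_0,\epsilon_1,\gamma$.
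- A fixed list of about $1/\gamma^2$ weight functions achieves Srebro's margin-violation guarantee for every $\epsilon_1$, and this many can be necessary.

Section 2 gives the definitions and Section 3 the precise statements. The guarantees are proved in Section 4 and their tightness in Section 5.

## 2 Setup

As in [1, 2], an input distribution consists of a distribution $P$ on a space $\mathcal X$ and a deterministic labeling $y:\mathcal X\to\{\pm1\}$. A kernel is a function $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. We write $z(x)=y(x)\phi(x)$, $[a]_+=\max(a,0)$ and $1/0=\infty$. Throughout, $0\le\epsilon_0<1$ and $0<\gamma\le1$.

**Definition 1.** *$K$ is $(\epsilon_0,\gamma)$-**kernel-good** if some unit vector $\beta$ has $\Pr(\langle\beta,z(X)\rangle<\gamma)\le\epsilon_0$. It is $(\epsilon_0,\gamma)$-**kernel-good in hinge loss** if some unit vector $\beta$ has $\mathbf E[1-\langle\beta,z(X)\rangle/\gamma]_+\le\epsilon_0$.*

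A *weight function* is a measurable map $w:\mathcal X\to[0,1]$. The margin it gives to $x$ is

$$m_w(x)=y(x)\,\mathbf E_{X'}[w(X')y(X')K(x,X')]=\big\langle z(x),\mathbf E[w(X')z(X')]\big\rangle. \tag{1}$$

**Definition 2.** *For $\theta>0$, $K$ is $(\epsilon,\theta)$-**similarity-good** if some weight function has $\Pr(m_w(X)<\theta)\le\epsilon$. It is $(\epsilon,\theta)$-**similarity-good in hinge loss** if some weight function has $\mathbf E[1-m_w(X)/\theta]_+\le\epsilon$.*

Srebro proves his guarantees both for (1) and for the original margin of [1], in which $w(X')$ is divided by the prior probability $\pi(y(X'))$ of its label. Let $\bar\pi$ be the larger of the two priors. The weight function $w(x)\pi(y(x))/\bar\pi$ has original margin $m_w/\bar\pi$. Hence **all our guarantees also hold under the original definition**, even with the margins multiplied by $1/\bar\pi\ge1$. For balanced labels, the original margin of $w$ is exactly $2m_w$.

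**Definition 3.** *For $0\le\epsilon<1$, the **margin curve** $\Gamma(\epsilon)$ is the supremum of those $\theta>0$ for which $K$ is $(\epsilon,\theta)$-similarity-good, or zero if there are none. The curve $\Gamma_h(\epsilon)$ is defined in the same way using the hinge loss.*

Both curves are nondecreasing.

## 3 Summary of Results

Srebro's Theorems 1 and 2 state that, under the respective hypotheses of Definition 1,

$$\Gamma(\epsilon_0+\epsilon_1)\ge\tfrac12(1-\epsilon_0)\epsilon_1\gamma^2,\qquad \Gamma_h(\epsilon_0+\epsilon_1)\ge2\epsilon_1\gamma^2 .$$

These bound the area of each rectangle that fits under the graph of $1/\Gamma$ or $1/\Gamma_h$ over $[\epsilon_0,1)$. We bound the entire area under the graph.

**Theorem 1 (Main Result, Margin Violations).** *If $K$ is $(\epsilon_0,\gamma)$-kernel-good, then*

$$\int_{\epsilon_0}^1\frac{d\epsilon}{\Gamma(\epsilon)}\le\frac1{\gamma^2}.$$

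*Moreover, $K$ is $(\epsilon_0+\epsilon_1,\ \epsilon_1\gamma^2)$-similarity-good for every $\epsilon_1>0$.*

**Theorem 2 (Main Result, Hinge Loss).** *If $K$ is $(\epsilon_0,\gamma)$-kernel-good in hinge loss, then*

$$\int_{\epsilon_0}^1\frac{d\epsilon}{\Gamma_h(\epsilon)}\le\frac1{2\gamma^2}.$$

*Moreover, $K$ is $(\epsilon_0+\epsilon_1,\ 4\epsilon_1\gamma^2)$-similarity-good in hinge loss for every $\epsilon_1>0$.*

For fixed $\gamma$, the normalization $K(x,x)\le1$ forces more. Given a nondecreasing $g:[\epsilon_0,1)\to[0,\infty)$, consider the recursion

$$t_0=\epsilon_0,\qquad t_{j+1}=t_j+g(t_j). \tag{2}$$

Let $S(g)$ be the first index $k$ with $t_k\ge1$, or infinity if there is none.

**Theorem 3 (Main Result, Discrete Form).** *If $K$ is $(\epsilon_0,\gamma)$-kernel-good, then $\Gamma(\epsilon_0)>0$, and for every $\lambda>0$,*

$$S(\lambda\Gamma)<\frac{1+2/\lambda}{\gamma^2}.$$

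It follows that a given distribution can make Srebro's bound tight at only a few scales.

**Corollary 1.** *Let $K$ be $(\epsilon_0,\gamma)$-kernel-good. Let $\delta_0,\delta_1,\dots$ be positive, with $\delta_0<1-\epsilon_0$ and $\delta_{j+1}\le\delta_j/2$.*

*(a) For every $L\ge1$, all but at most $2L$ indices $j$ satisfy $\Gamma(\epsilon_0+\delta_j)\ge L\delta_j\gamma^2$.*

*(b) All but at most $3/\gamma^2$ indices $j\ge1$ satisfy $\Gamma(\epsilon_0+\delta_j)>\delta_{j-1}/2$.*

The sequence in (b) may decrease arbitrarily fast. For example, let $\epsilon_0<1/2$ and consider the levels $\epsilon_1=2^{-2^j}$, $j\ge1$. At all but $3/\gamma^2$ of them, the margin exceeds $\frac12\sqrt{\epsilon_1}$.

The proof in [2] constructs a new weight function for each $\epsilon_1$. A short list is enough.

**Theorem 4 (Few Weight Functions).** *If $K$ is $(\epsilon_0,\gamma)$-kernel-good, there is a list of fewer than $1/\gamma^2+2$ weight functions such that, for every $\epsilon_1>0$, some $w$ on the list has $\Pr(m_w(X)<\frac12\epsilon_1\gamma^2)\le\epsilon_0+\epsilon_1$.*

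We now turn to converses. An *example* is a kernel together with an input distribution. The examples constructed for the next three theorems are finite and have balanced labels.

**Theorem 5 (Tightness, Whole Curves).** *Let $g:[\epsilon_0,1)\to(0,\infty)$.*

*(a) Suppose $g$ is nondecreasing and right-continuous, takes finitely many values, and has $\int_{\epsilon_0}^1 1/g\le1$. Then for every sufficiently small $\gamma$, some $(\epsilon_0,\gamma)$-kernel-good example has $\Gamma=\gamma^2g$ on $[\epsilon_0,1)$.*

*(b) Suppose $1/g$ is convex with finitely many linear pieces, tends to zero at $1$, and has $\int_{\epsilon_0}^1 1/g\le\frac12$. Then for every sufficiently small $\gamma$, some example that is $(\epsilon_0,\gamma)$-kernel-good in hinge loss has $\Gamma_h=\gamma^2g$ on $[\epsilon_0,1)$.*

We will see that under the hypothesis of Theorem 2, $1/\Gamma_h$ is always convex and tends to zero at $1$. Step functions and piecewise linear functions approximate general monotone and convex functions. Theorems 1, 2 and 5 therefore give a complete description of the rescaled curves $\Gamma/\gamma^2$ and $\Gamma_h/\gamma^2$ in the limit $\gamma\to0$.

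**Theorem 6 (Tightness, Discrete Form).**

*(a) Let $g:[\epsilon_0,1)\to(0,\infty)$ be nondecreasing. Let $\gamma_g$ be the supremum of those $\gamma$ for which some $(\epsilon_0,\gamma)$-kernel-good example has $\Gamma\le g$ on $[\epsilon_0,1)$. Then*

$$\frac1{S(g)}\le\gamma_g^2\le\frac3{S(g)}.$$

*(b) For every $\lambda\ge2$, the constant $1+2/\lambda$ in Theorem 3 is optimal.*

*(c) For every integer $2\le k<1/\gamma^2$, the list in Theorem 4 may need $k$ members, even if $\frac12$ is replaced by any other positive constant.*

**Theorem 7 (Tightness, One Error Rate).** *Let $0<\epsilon_1<1-\epsilon_0$ and $\sigma=\sqrt{1-\gamma^2}$. The infimum of $\Gamma(\epsilon_0+\epsilon_1)$ over all $(\epsilon_0,\gamma)$-kernel-good examples is*

$$\min_{0\le t\le\sigma}\Big\{\epsilon_1(\gamma^2+t^2)+(1-\epsilon_0-\epsilon_1)[\gamma^2-\sigma t]_+\Big\}. \tag{3}$$

*If $\gamma^2\le\frac12$ and $\epsilon_1\le(1-\epsilon_0)/3$, this equals $\epsilon_1\gamma^2/(1-\gamma^2)$. In the same range, the corresponding infimum for the hinge loss lies between $4\epsilon_1\gamma^2$ and $4\epsilon_1\gamma^2/(1-\gamma^2)$.*

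## 4 An Improved Guarantee

Srebro reads a weight function off the dual solution of one SVM problem. We instead consider, for each $s$, the portion of mass $s$ to which it is hardest to give a large average margin. Any two of these portions have a small inner product. We add them up over all $s$, and compare the length of the sum with the lower bound that the kernel margin imposes on it.

Discarding the points that violate the kernel margin is an idea from [2]. The averages of portions of a given mass form the reduced convex hulls familiar from SVM geometry [6].

We use the following case of Sion's minimax theorem [7]. Let $U$ and $V$ be convex subsets of topological vector spaces, with $U$ compact, and let $f:U\times V\to\mathbb R$ be affine and continuous in each argument separately. Then $\max_U\inf_Vf=\inf_V\max_Uf$.

### 4.1 The hardest portion of each mass

Let $\beta$ be the vector from Definition 1. For margin violations, put $D=\{x:\langle\beta,z(x)\rangle\ge\gamma\}$. For the hinge loss, put $D=\mathcal X$. Define

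$$M=P(D),\qquad \eta=\int_D[1-\langle\beta,z\rangle/\gamma]_+\,dP .$$

In the first case $M\ge1-\epsilon_0$ and $\eta=0$. In the second, $M=1$ and $\eta\le\epsilon_0$.

Functions on $D$ are extended by zero. Let $\mathcal W$ be the set of measurable $v:D\to[0,1]$, and let $\mathcal W_s=\{v\in\mathcal W:\|v\|_1=s\}$ for $0\le s\le M$. These sets are nonempty, convex and weakly compact in $L^2(P)$. Define

$$B(u,v)=\Big\langle\int uz\,dP,\int vz\,dP\Big\rangle=\int u\,m_v\,dP,$$

$$N(v)=\max_{w\in\mathcal W}B(w,v)=\int_D[m_v]_+\,dP,\qquad \Lambda(s)=\min_{v\in\mathcal W_s}N(v).$$

The form $B$ is symmetric and weakly continuous in each argument. Thus $N$ is convex and weakly lower semicontinuous, and the minimum is attained. Fix a minimizer $v_s$ for each $s$.

The function $\Lambda$ is convex and nonnegative with $\Lambda(0)=0$, so it is nondecreasing. It is also 1-Lipschitz. Indeed, for $r<s$ we can add to $v_r$ a multiple of $(1-v_r)\mathbf 1_D$ of mass $s-r$, and this raises $N$ by at most $s-r$.

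Let $\Lambda'$ be the left derivative on $(0,M]$. It is nondecreasing, and $\Lambda(s)=\int_0^s\Lambda'$. Put

$$\rho(s)=\Lambda(s)/s\quad(s>0),\qquad\rho(0)=\lim_{s\downarrow0}\rho(s).$$

By convexity, $\rho$ is nondecreasing and $\rho\le\Lambda'$ on $(0,M]$.

The kernel margin enters through one inequality. Multiply $1\le\langle\beta,z\rangle/\gamma+[1-\langle\beta,z\rangle/\gamma]_+$ by a bounded function $V\ge0$ on $D$, integrate, and apply Cauchy–Schwarz:

$$\|V\|_1\le\frac1\gamma\sqrt{B(V,V)}+\eta\|V\|_\infty. \tag{4}$$

In particular,

$$\Lambda(s)\ge B(v_s,v_s)\ge\gamma^2[s-\eta]_+^2. \tag{5}$$

Applying (4) to a sum of the functions $v_s$ gives more.

**Lemma 1.** *For every $C>0$ and every nonincreasing $h:(0,M]\to[0,C]$,*

$$\int_0^M\Big(h(s)-\tfrac12h(s)^2\Lambda'(s)\Big)ds\le\frac1{2\gamma^2}+C\eta .$$

*Proof.* Both $v_s$ and $v_t$ belong to $\mathcal W$, so by symmetry of $B$,

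$$B(v_s,v_t)\le\min\{N(v_s),N(v_t)\}=\Lambda(\min(s,t)).$$

First let $h=\sum_ia_i\mathbf 1_{(0,s_i]}$ be a finite sum with $a_i\ge0$, $s_i\in(0,M]$ and $\sum_ia_i\le C$. Put $V=\sum_ia_iv_{s_i}$. Then $0\le V\le C$, $\|V\|_1=\int_0^M h$, and

$$B(V,V)\le\sum_{i,j}a_ia_j\Lambda(\min(s_i,s_j))=\int_0^Mh^2\Lambda' .$$

The claim follows from (4), because $\sqrt{B(V,V)}/\gamma\le\frac12B(V,V)+\frac1{2\gamma^2}$.

For general $h$, the functions $\lfloor nh\rfloor/n$ have the above form outside a finite set, and they converge uniformly to $h$. ∎

### 4.2 Proof of Theorem 2: Goodness in hinge loss

Here $D=\mathcal X$. For $c\ge0$, let $\ell(c)=\min_{w\in\mathcal W}\mathbf E[1-c\,m_w(X)]_+$. The minimum is attained by weak compactness and lower semicontinuity. The minimax theorem gives

$$\begin{aligned}
\ell(c)&=\min_{w\in\mathcal W}\max_{v\in\mathcal W}\big(\|v\|_1-cB(w,v)\big)=\max_{v\in\mathcal W}\big(\|v\|_1-cN(v)\big)\\
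&=\max_{0\le s\le1}\big(s-c\Lambda(s)\big)=\int_0^1[1-c\Lambda'(s)]_+\,ds .
\end{aligned}\tag{6}$$

The last equality holds because $1-c\Lambda'$ is nonincreasing.

Take $h=\min(C,1/\Lambda')$. For each $s$ we have $\int_0^C[1-c\Lambda'(s)]_+\,dc=h(s)-\frac12h(s)^2\Lambda'(s)$. By (6), Fubini's theorem and Lemma 1,

$$\int_0^C\big(\ell(c)-\epsilon_0\big)\,dc\le\frac1{2\gamma^2}\qquad\text{for every }C>0 .$$

Since $\ell$ is nonincreasing, it follows that $\int_0^\infty[\ell(c)-\epsilon_0]_+\,dc\le1/(2\gamma^2)$.

Now $K$ is $(\epsilon,1/c)$-similarity-good in hinge loss exactly when $\ell(c)\le\epsilon$. So $1/\Gamma_h(\epsilon)$ is the length of the interval $\{c>0:\ell(c)>\epsilon\}$, and

$$\int_{\epsilon_0}^1\frac{d\epsilon}{\Gamma_h(\epsilon)}=\int_0^\infty[\ell(c)-\epsilon_0]_+\,dc\le\frac1{2\gamma^2}.$$

For the second claim, (5) and (6) give

$$\ell(c)\le\epsilon_0+\max_{a\ge0}(a-c\gamma^2a^2)=\epsilon_0+\frac1{4c\gamma^2}.$$

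Choosing $c=1/(4\epsilon_1\gamma^2)$ completes the proof. ∎

The function $\ell$ is convex, has $\ell(0)=1$, and eventually falls below one. Its generalized inverse $1/\Gamma_h$ is therefore convex and tends to zero at $1$, as stated after Theorem 5.

### 4.3 Proof of Theorem 1: Margin-violation goodness

For the rest of Section 4, $D=\{x:\langle\beta,z(x)\rangle\ge\gamma\}$ and $\eta=0$. The next lemma turns the slope of $\Lambda$ into an attainable margin.

**Lemma 2.** *For $0<s\le M$, some weight function has $\Pr(m_w(X)<\Lambda'(s))\le\epsilon_0+s$. For $0\le s\le M$, some weight function has $\Pr(m_w(X)<\rho(s))\le\epsilon_0+s$.*

*Proof.* Since $P(\mathcal X\setminus D)\le\epsilon_0$, it suffices to bound the mass of the violations inside $D$ by $s$.

Let $s>0$. By the minimax theorem, some $w\in\mathcal W$ has $B(w,v)\ge\Lambda(s)$ for all $v\in\mathcal W_s$. Suppose $P(D\cap\{m_w<\Lambda'(s)\})>s$. Then there is $\theta<\Lambda'(s)$ such that $T=D\cap\{m_w\le\theta\}$ has $P(T)>s$.

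For any $0\le r<s$ we have $\int_T(1-v_r)\,dP>s-r$. So a multiple $u$ of $(1-v_r)\mathbf 1_T$ has mass $s-r$ and satisfies $v_r+u\in\mathcal W_s$. Hence

$$\Lambda(s)\le B(w,v_r)+B(w,u)\le\Lambda(r)+\theta(s-r).$$

Letting $r\uparrow s$ gives $\Lambda'(s)\le\theta$, a contradiction. This proves the first claim, and also the second for $s>0$.

For $s=0$, let $\mathcal U$ be the convex set of bounded $u\ge0$ on $D$ with $\|u\|_1=1$. Each such $u$ equals $v/r$ for some $r>0$ and $v\in\mathcal W_r$, so $N(u)\ge\rho(0)$. The minimax theorem gives $w\in\mathcal W$ with $\int u\,m_w\,dP\ge\rho(0)$ for all $u\in\mathcal U$. Thus $m_w\ge\rho(0)$ almost everywhere on $D$. ∎

Apply Lemma 1 with $h=\min(C,1/\Lambda')$. Since $h^2\Lambda'\le h$ and $\eta=0$, we get $\int_0^Mh\le1/\gamma^2$. Let $C\to\infty$. By monotone convergence and Lemma 2,

$$\int_{\epsilon_0}^1\frac{d\epsilon}{\Gamma(\epsilon)}\le\int_0^{M}\frac{ds}{\Lambda'(s)}\le\frac1{\gamma^2}.$$

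Finally, (5) gives $\rho(s)\ge\gamma^2s$. Lemma 2 with $s=\epsilon_1$ then proves the second claim of Theorem 1 when $\epsilon_1\le M$. When $\epsilon_1>M$, that claim is trivial because $\epsilon_0+\epsilon_1>1$. ∎

### 4.4 Proofs of Theorems 3 and 4: Counting scales

We now add finitely many portions, each rescaled to mass one. Comparing the quadratic and linear growth of the squared length of such a sum is the argument of the Perceptron mistake bound [8].

**Lemma 3.** *Suppose $0=s_0<s_1<\dots<s_{k-1}\le M$ and $b>0$ satisfy $\sum_{i<j}\rho(s_i)\le bs_j$ for $1\le j<k$. Then*

$$\gamma^2k^2\le k+2b(k-1). \tag{7}$$

*Furthermore, $\rho(0)>0$.*

*Proof.* Temporarily replace $s_0$ by a small positive number, and put $u_j=v_{s_j}/s_j$. The vector $\int u_jz\,dP$ lies in the unit ball, so $B(u_j,u_j)\le1$. Also $B(u_i,u_j)\le N(u_i)/s_j=\rho(s_i)/s_j$. Applying (4) to $V=\sum_ju_j$ gives

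$$\gamma^2k^2\le B(V,V)\le k+2\sum_{j=1}^{k-1}\frac1{s_j}\sum_{i<j}\rho(s_i).$$

Letting $s_0\downarrow0$ proves (7).

Suppose $\rho(0)=0$. For any $k\ge2$, take $s_{k-1}=M$, and choose successively smaller positive numbers $s_{k-2},\dots,s_1$ with $\rho(s_{j-1})\le s_j/k$. Together with $s_0=0$, these satisfy the hypothesis with $b=1$. This contradicts (7) for large $k$. ∎

*Proof of Theorem 3.* By Lemmas 2 and 3, $\Gamma(\epsilon_0+s)\ge\rho(s)>0$ for $0\le s<1-\epsilon_0$. Run (2) with $g=\lambda\Gamma$, and suppose $t_0,\dots,t_{k-1}<1$. The numbers $s_j=t_j-\epsilon_0$ increase strictly, are less than $M$, and satisfy

$$\sum_{i<j}\rho(s_i)\le\sum_{i<j}\Gamma(t_i)=s_j/\lambda .$$

Now (7) with $b=1/\lambda$ gives $k<(1+2/\lambda)/\gamma^2$. ∎

*Proof of Corollary 1.* If $j$ violates (a), the integral of $1/\Gamma$ over $(\epsilon_0+\delta_{j+1},\epsilon_0+\delta_j]$ is at least $1/(2L\gamma^2)$. These intervals are disjoint, so Theorem 1 allows at most $2L$ such indices.

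For (b), run (2) with $g=\Gamma$. Suppose $j$ violates (b), and consider the last iterate that is at most $\epsilon_0+\delta_j$. The next step has length at most $\delta_{j-1}/2$, so it lands in $(\epsilon_0+\delta_j,\epsilon_0+\delta_{j-1}]$. These intervals are also disjoint, and by Theorem 3 there are fewer than $3/\gamma^2$ steps. ∎

*Proof of Theorem 4.* Put $s_0=0$, and put $s_{j+1}=2\rho(s_j)/\gamma^2$ as long as $s_j<M$. Lemma 3 gives $s_1>0$, and (5) gives $s_{j+1}\ge2s_j$. Let $k$ be the first index with $s_k\ge M$. For $1\le j<k$,

$$\sum_{i<j}\rho(s_i)=\frac{\gamma^2}2(s_1+\dots+s_j)\le\gamma^2s_j .$$

So (7) with $b=\gamma^2$ gives $k<1/\gamma^2+2$.

For $0\le j<k$, Lemma 2 provides a weight function $w_j$ with margin $\rho(s_j)=\frac12s_{j+1}\gamma^2$ and error rate at most $\epsilon_0+s_j$. This function serves every $\epsilon_1\in[s_j,s_{j+1}]$. For $\epsilon_1>s_k$ we have $\epsilon_0+\epsilon_1>1$, and any member of the list will do. ∎

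## 5 Tightness

We specify an example by vectors $z_i$ in the unit ball and masses $p_i$. Each $z_i$ stands for two objects of mass $p_i/2$: one with label $+1$ and feature vector $z_i$, and one with label $-1$ and feature vector $-z_i$. The labels are then balanced. Both objects have margin $\sum_jw_jp_j\langle z_i,z_j\rangle$, where $w_j\in[0,1]$ is the average weight of the two objects for $z_j$.

### 5.1 Whole curves

Let $p_1+\dots+p_k=1-\epsilon_0$ and $0<d_i\le p_i$, and let $e_1,\dots,e_k$ be orthonormal. The *orthogonal example* puts mass $\epsilon_0$ on the zero vector and mass $p_i$ on $z_i=\sqrt{d_i/p_i}\,e_i$.

The vector $\sum_i\sqrt{p_i/d_i}\,e_i$ has inner product one with each $z_i$. So the example is $(\epsilon_0,\gamma)$-kernel-good, in both senses, whenever

$$\sum_i p_i/d_i\le1/\gamma^2. \tag{8}$$

The margin of $z_i$ is $w_id_i$, so $w\equiv1$ is optimal. At margin $\theta>0$, the least error rate and the least hinge loss are respectively

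$$\epsilon_0+\sum_{i:\,d_i<\theta}p_i\qquad\text{and}\qquad\epsilon_0+\sum_ip_i[1-d_i/\theta]_+ . \tag{9}$$

*Proof of Theorem 5.* (a) Let $g$ take the values $g_1<\dots<g_k$ on consecutive intervals of lengths $p_1,\dots,p_k$. Put $d_i=\gamma^2g_i$, which is at most $p_i$ for small $\gamma$. The assumption $\int1/g\le1$ is exactly (8). The first formula in (9) gives $\Gamma=d_i$ on the $i$th interval.

(b) Extend $f=1/g$ by $f(1)=0$. Then $f$ is convex and strictly decreasing on $[\epsilon_0,1]$. Let $F$ be its inverse, extended by the constant $\epsilon_0$ on $[f(\epsilon_0),\infty)$. This is a convex piecewise linear function with $F(0)=1$. Denoting its breakpoints by $c_i$, we can write

$$F(c)=\epsilon_0+\sum_ip_i[1-c/c_i]_+,\qquad p_i>0,\quad\sum_ip_i=1-\epsilon_0 .$$

Comparing areas gives $\frac12\sum_ip_ic_i=\int_{\epsilon_0}^1f\le\frac12$.

Put $d_i=\gamma^2/c_i$. Then (8) holds, and $d_i\le p_i$ for small $\gamma$. By (9), the least hinge loss at margin $\theta$ is $F(\gamma^2/\theta)$. This is at most $\epsilon$ exactly when $\theta\le\gamma^2g(\epsilon)$. ∎

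### 5.2 The discrete bounds

*Proof of Theorem 6(a).* If $\Gamma\le g$, induction shows that the iterates (2) for $\Gamma$ never exceed those for $g$. Hence $S(g)\le S(\Gamma)<3/\gamma^2$, which gives the upper bound.

For the lower bound, let $t_0,\dots,t_k$ be the iterates for $g$, where $k=S(g)$. Use the orthogonal example with $d_i=p_i=\min(t_i,1)-t_{i-1}$. By (8), it is $(\epsilon_0,1/\sqrt k)$-kernel-good.

Let $t_{j-1}\le\epsilon<\min(t_j,1)$. The zero vector and $z_1,\dots,z_j$ together have mass greater than $\epsilon$, and their margins are all at most $g(t_{j-1})$. Thus $\Gamma(\epsilon)\le g(t_{j-1})\le g(\epsilon)$. ∎

*Proof of Theorem 6(b).* Let $\epsilon_0=0$ and $0<\kappa<1/\lambda$. Choose unit vectors $z_0,\dots,z_{k+1}$ such that consecutive ones have inner product $\kappa$ and all other pairs are orthogonal. They exist because this Gram matrix is diagonally dominant.

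Put mass $p_j$ proportional to $R^j$ on $z_j$ for $1\le j\le k$, where $R$ is large enough that $\kappa+2/R\le1/\lambda$. The sum of all $k+2$ vectors has inner product $1+2\kappa$ with each of $z_1,\dots,z_k$, and squared length at most $(k+2)(1+2\kappa)$. So the example is $(0,\gamma)$-kernel-good with $\gamma^2=(1+2\kappa)/(k+2)$.

For $1\le i\le j<k$, the margin of $z_i$ is at most $\kappa p_{i+1}+2p_i\le p_{j+1}/\lambda$. Therefore

$$t<p_1+\dots+p_j\quad\Longrightarrow\quad t+\lambda\Gamma(t)<p_1+\dots+p_{j+1}.$$

By induction $t_{k-1}<1$, so $\gamma^2S(\lambda\Gamma)\ge(1+2\kappa)k/(k+2)$. Let $k\to\infty$ and $\kappa\uparrow1/\lambda$. ∎

*Proof of Theorem 6(c).* Let $c>0$ be the constant replacing $\frac12$, and take $\epsilon_0=0$. Choose $\kappa>0$ with $(1-(k-1)\kappa)/k\ge\gamma^2$. There are unit vectors $z_1,\dots,z_k$ with all pairwise inner products $-\kappa$, since this Gram matrix has eigenvalues $1+\kappa$ and $1-(k-1)\kappa>0$. Their normalized sum has inner product at least $\gamma$ with each of them.

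Put mass $p_j$ proportional to $R^j$ on $z_j$, where $R>\max\{1,2/(c\gamma^2\kappa)\}$. Writing $a_j=w_jp_j$, the margin of $z_j$ is $a_j-\kappa\sum_{i\ne j}a_i$. A weight function that serves $\epsilon_1=p_j/2$ must make this margin at least $c\gamma^2p_j/2$.

Suppose one function serves both $p_i/2$ and $p_j/2$, with $i<j$. The condition at $z_j$ gives $a_j\ge c\gamma^2p_j/2$. The condition at $z_i$ gives $\kappa a_j\le a_i\le p_j/R$. These contradict the choice of $R$, so $k$ different functions are needed. ∎

### 5.3 One error rate

*Proof of Theorem 7.* For the lower bound, use the notation of Section 4.3 with $s=\epsilon_1$. The vector $u=\frac1s\int v_sz\,dP$ has $\|u\|\le1$ and $\langle\beta,u\rangle\ge\gamma$. So we can write $u=a(\gamma\beta+u')$ with $a\ge1$ and $u'\perp\beta$. Setting $t=\|u'\|$, we have $\gamma^2+t^2\le\|u\|^2\le1$, and so $t\le\sigma$.

For $x\in D$, the component of $z(x)$ orthogonal to $\beta$ has length at most $\sigma$. Hence $[\langle u,z(x)\rangle]_+\ge[\gamma^2-\sigma t]_+$, and

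$$\begin{aligned}
\rho(s)=\int_D[\langle u,z\rangle]_+\,dP&\ge\int v_s\langle u,z\rangle\,dP+\int_D(1-v_s)[\gamma^2-\sigma t]_+\,dP\\
&\ge s(\gamma^2+t^2)+(M-s)[\gamma^2-\sigma t]_+ .
\end{aligned}$$

Since $M\ge1-\epsilon_0$, Lemma 2 shows that $\Gamma(\epsilon_0+\epsilon_1)$ is at least (3).

For the upper bound, let $t$ attain the minimum in (3). Put mass $\epsilon_0$ on the zero vector, mass $p$ on $z_1=(\gamma,t)$, and the remaining mass on $z_2=(\gamma,-\sigma)$. The vector $(1,0)$ shows that this example is $(\epsilon_0,\gamma)$-kernel-good in both senses. The margin of $z_1$ is at most

$$p(\gamma^2+t^2)+(1-\epsilon_0-p)[\gamma^2-\sigma t]_+ .$$

When $p>\epsilon_1$, this quantity bounds $\Gamma(\epsilon_0+\epsilon_1)$. Letting $p\downarrow\epsilon_1$ gives (3).

Now suppose $\gamma^2\le\frac12$ and $\epsilon_1\le(1-\epsilon_0)/3$. Then $t^*=\gamma^2/\sigma\le\sigma$. At $t^*$, the convex function in (3) has positive right derivative, and left derivative $2\epsilon_1t^*-(1-\epsilon_0-\epsilon_1)\sigma\le0$. So $t^*$ is a minimizer, and the minimum is $\epsilon_1r$, where $r=\gamma^2/(1-\gamma^2)$.

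For the hinge loss, take $t=t^*$ and $p=2\epsilon_1$. The loss at margin $\theta$ is at least $\epsilon_0+2\epsilon_1(1-2\epsilon_1r/\theta)$. This exceeds $\epsilon_0+\epsilon_1$ whenever $\theta>4\epsilon_1r$. The lower bound is Theorem 2. ∎

Under the original definition with label priors, our guaranteed margins are $\epsilon_1\gamma^2/\bar\pi$ and $4\epsilon_1\gamma^2/\bar\pi$. These constants are optimal for every $\bar\pi\in[\frac12,1)$. To see this, let $\epsilon_0=0$, $2\epsilon_1<\bar\pi$ and $\gamma^2\le\frac13$. Take three objects with orthogonal feature vectors of squared lengths $r,1,1$, where now $r=\gamma^2/(1-2\gamma^2)$. Give them masses $p$, $\bar\pi-p$ and $1-\bar\pi$, and labels $+1,+1,-1$. The kernel margin is $\gamma$, while the first object has original margin at most $pr/\bar\pi$. As above, $p\downarrow\epsilon_1$ and $p=2\epsilon_1$ give the upper bounds $\epsilon_1r/\bar\pi$ and $4\epsilon_1r/\bar\pi$, and $r/\gamma^2\to1$ as $\gamma\to0$.

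## 6 Discussion

The order $\epsilon_1\gamma^2$ remains unavoidable when the distribution is chosen after $\epsilon_1$, as Srebro proved. For one distribution, however, all error rates share a single budget of $1/\gamma^2$. The orthogonal examples show that, for small $\gamma$, this budget can be divided in essentially any way.

The proofs of Theorems 1, 3 and 4 use less than positive semi-definiteness. They apply to any symmetric measurable $K$ with $|K|\le1$, provided there is a set $D$ of probability at least $1-\epsilon_0$ such that

$$\mathbf E\big[V(X)V(X')y(X)y(X')K(X,X')\big]\ge\gamma^2\,(\mathbf E V(X))^2$$

for all bounded $V\ge0$ supported on $D$. One simply defines $B$ by the bilinear form on the left.

In this generality, Theorem 1 has a classical special case. Let $K$ be the identity plus the adjacency matrix of a graph $G$, with the uniform distribution on the vertices and all labels equal. By the Motzkin–Straus theorem [9], the condition holds with $\epsilon_0=0$ and $1/\gamma^2$ equal to the independence number $\alpha(G)$. Constant weights are optimal here, and Theorem 1 becomes the Caro–Wei inequality [10, 11],

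$$\sum_v\frac1{\deg(v)+1}\le\alpha(G).$$

The recursion (2) likewise parallels Murphy's bound on the independence number [12]. The added difficulty for kernels is that similarities have both signs, so the best weights change with the error rate.

All our guarantees extend to noisy labels under the signed weights proposed in [2, Section 6], by the device used there. Treat the pairs $(x,y)$ as the objects, and replace the resulting weight $w(x,y)$ by $\mathbf E[Yw(X,Y)\mid X=x]\in[-1,1]$. This leaves the predictor unchanged.

We do not know the best constant in Theorem 3 for $\lambda<2$, nor whether the factor three in Theorem 6(a) can be lowered. It would also be interesting to describe the hinge-loss curves at a fixed value of $\gamma$.

## References

1. Balcan, M.F., Blum, A.: On a theory of learning with similarity functions. In: Proceedings of the 23rd International Conference on Machine Learning (2006)
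2. Srebro, N.: How good is a kernel when used as a similarity measure? In: Proceedings of the 20th Conference on Learning Theory (2007)
3. Balcan, M.F., Blum, A., Srebro, N.: A theory of learning with similarity functions. Machine Learning **72** (2008) 89–112
4. Balcan, M.F., Blum, A., Srebro, N.: Improved guarantees for learning via similarity functions. In: Proceedings of the 21st Conference on Learning Theory (2008)
5. Kar, P., Jain, P.: Supervised learning with similarity functions. In: Advances in Neural Information Processing Systems 25 (2012). arXiv:1210.5840
6. Bennett, K.P., Bredensteiner, E.J.: Duality and geometry in SVM classifiers. In: Proceedings of the 17th International Conference on Machine Learning (2000)
7. Sion, M.: On general minimax theorems. Pacific J. Math. **8** (1958) 171–176
8. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata (1962)
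9. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17** (1965) 533–540
10. Caro, Y.: New results on the independence number. Technical report, Tel Aviv University (1979)
11. Wei, V.K.: A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories (1981)
12. Murphy, O.: Lower bounds on the stability number of graphs computed in terms of degrees. Discrete Math. **90** (1991) 207–211
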